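\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\sign}{sign}

\title{On the Price of the Perceptron's Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of reaching a $1-\delta$ fraction of an unknown optimal
margin $\eps^*$ when examples of norm at most $R$ arrive one at a time in an
arbitrary order. In the online setting, a parameter-free rule misses this margin
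in at most $(2/\delta-1)(R/\eps^*)^2$ rounds, for all $\delta$ at once, and it is
exactly minimax optimal for every monotone loss of the margins. On a fixed
sample, a learner that may run its update loop to completion $k$ times needs
$\Theta\big(\delta^{-2^k/(2^k-1)}(R/\eps^*)^2\big)$ updates. The constants are
universal, and the lower bound holds for randomized learners.
\end{abstract}

\section{Introduction}
\label{sec:int}

Rosenblatt's perceptron~\cite{Ros} learns a classifier $x\mapsto\sign(w\cdot x)$
by adding misclassified examples to $w$. It needs no information about the data
in advance, and its guarantee~\cite{Nov} holds whichever misclassified example it
is handed. The hyperplane it finds, however, may pass arbitrarily close to the
data. This paper is about how much more work it takes to find a hyperplane that
is almost as far from the data as possible.

We multiply every example by its label, so that all labels are positive.

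\begin{defn}
Let $S$ be a finite set or sequence in $\RR^d$. The margin of $w\neq0$ is
$\marg(w,S)=\min_{x\in S}w\cdot x/\|w\|$, and the margin of the zero vector is
$0$. The margin of $S$ is $\eps^*=\marg(S)=\max_w\marg(w,S)$. We always assume
that $\eps^*>0$, and we write $R=\max_{x\in S}\|x\|$.
\end{defn}

Moran, Nachum, Panasoff and Yehudayoff~\cite[Theorem~2.3]{MNPY} let the update
threshold of the perceptron grow with time. For $R\le1$, their
$\infty$-perceptron reaches a margin of about $(1-\delta)\eps^*$ within
$(1/\eps^*)^{1/\delta}$ updates, without knowing $\eps^*$. The perceptron with
dynamic margin~\cite{PT} has a similar bound. The algorithms ALMA~\cite{Gen} and
ROMMA~\cite{LL} change the update rule as well, and need
$O(\delta^{-2}(R/\eps^*)^2)$ updates.

\subsubsection*{Overview}

There are three parts, and we discuss the relevant literature within each.

\textbf{(i) An exactly optimal online learner (Section~\ref{sec:online}).}
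On a stream of examples, the natural cost is the number of rounds in which the
current hypothesis has margin at most $(1-\delta)\eps^*$ on the new example. For
learners that do not know $\eps^*$, the best bounds we are aware of grow like
$1/\delta^2$. This includes the bounds that follow from~\cite{Gen,LL} and the
recent bound of Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen~\cite{HKNS},
who study this cost explicitly. When the target margin is given to the learner,
$O(\delta^{-1}(R/\eps^*)^2\log(R/\delta\eps^*))$ is known~\cite{PT}.

We prove the bound
\[
\Big(\frac2\delta-1\Big)\Big(\frac{R}{\eps^*}\Big)^2
\]
for an algorithm that knows none of $\eps^*,R,\delta$
(Theorem~\ref{thm:count}). At $\delta=1$ this is Novikoff's bound, and the
constant $2$ is sharp. More generally, we characterize the sequences of margins
that an adversary can force (Theorem~\ref{thm:exact}). It follows that this one
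algorithm is exactly minimax optimal for every monotone loss of the margins.

The update rule is classical. It goes back to Gilbert~\cite{Gil} and
Kozinec~\cite{Koz}, it is equivalent to aggressive ROMMA, and its affine version
is the algorithm of~\cite{HKNS}. Our contribution is the analysis and the
matching lower bound.

\textbf{(ii) The optimal number of updates (Sections~\ref{sec:stages}
and~\ref{sec:lower}).}
On a fixed sample, the algorithms above run one loop of the form ``while some
example violates the threshold, update.'' Call a complete run of such a loop a
\emph{stage}. We show that with $k$ stages the optimal number of updates is
\[
\Theta\Big(\delta^{-2^k/(2^k-1)}\,(R/\eps^*)^2\Big),
\]
with constants that do not depend on $k$ (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). A second stage already replaces $\delta^{-2}$ by
$\delta^{-4/3}$, and a third by $\delta^{-8/7}$. With
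$\lceil\log_2(1+\log_2(1/\delta))\rceil$ stages, $16(R/\eps^*)^2/\delta$ updates
suffice, and this many stages are necessary for a bound of that order, up to an
additive constant. The lower bound applies to randomized learners with unlimited
memory and computation. Optimality here is among bounds that do not depend on the
dimension or the sample size.

The order $1/\delta$ was known when every update uses the \emph{worst}
example~\cite{GJ,Cla}. The lazy conditional gradient method of Braun, Pokutta and
Zink~\cite{BPZ} attains it with arbitrary violators, using logarithmically many
stages. Successive runs with geometrically decreasing $\delta$ also appear
in~\cite{PT}. Our doubly exponential schedule is of the kind used for posted
prices~\cite{KL} and batched bandits~\cite{PRCS}. Faster rates are possible when
a single step may combine all the examples~\cite{WHGA,KOS}, but that form of
access is provably stronger~\cite{KS}.

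\textbf{(iii) Additive updates (Section~\ref{sec:add}).}
One might hope to get such bounds from a better threshold in the
$\infty$-perceptron. This is impossible already in the plane. With Rosenblatt's
update and one stage, every threshold rule needs $(1/\eps^*)^{\Omega(1/\delta)}$
updates (Theorem~\ref{thm:add}).

\textbf{Summary.}
Parts (i) and (ii) replace the bound $(1/\eps^*)^{1/\delta}$ by the optimal one,
for streams and for fixed samples respectively. Part (iii) explains where the
exponent $1/\delta$ comes from.

\section{An Exactly Optimal Online Learner}
\label{sec:online}

In round $t$, an online learner chooses a vector $u_t$ with $\|u_t\|\le1$ and
then sees $x_t$. Its margin in that round is $m_t=u_t\cdot x_t$.

Let $\near(w,x)$ be the point of least norm on the segment between $w$ and $x$.
For $w\ne x$ this is $(1-\lambda)w+\lambda x$, where $\lambda$ is
$w\cdot(w-x)/\|w-x\|^2$ truncated to $[0,1]$, so it takes $O(d)$ operations to
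compute.

\begin{algorithm}[H]
\textbf{initialize:} play $u_1=0$, receive $x_1$, and set $w^{(1)}=x_1$

\For{$t=2,3,\ldots$}{
play $u_t=w^{(t-1)}/\|w^{(t-1)}\|$ and receive $x_t$\\
$w^{(t)}=\near(w^{(t-1)},x_t)$
}
\caption{The segment perceptron}
\label{alg:seg}
\end{algorithm}

The vector $w^{(t)}$ stays in the convex hull of the examples. Projecting on the
optimal direction shows that every $w$ in this hull satisfies
\begin{equation}
\label{eq:hull}
\eps^*\le\|w\|\le R .
\end{equation}
We measure progress by $1/\|w\|$. For $b\ge1$ and $\theta\in[0,1]$, define
\[
F_\theta(b)=
\begin{cases}
\sqrt{b^2+\dfrac{(1-\theta b)^2}{1-\theta^2}} & \text{if }\theta b<1,\\[2mm]
b & \text{otherwise.}
\end{cases}
\]

\begin{lem}
\label{lem:step}
The function $F_\theta$ is increasing. If $0<\|w\|\le1$, $\|x\|\le1$,
$w\cdot x\le\theta\|w\|$, and $w'=\near(w,x)$ is not zero, then
$1/\|w'\|\ge F_\theta(1/\|w\|)$.
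\end{lem}

\begin{proof}
For $\theta b<1$ we have $F_\theta(b)^2=1+(b-\theta)^2/(1-\theta^2)$. This
increases with $b$, and for $\theta>0$ it tends to $1/\theta^2$ as
$b\to1/\theta$. So $F_\theta$ is increasing.

Let $r=\|w\|$. If $\theta\ge r$, the second claim only says that $\|w'\|\le r$.
If $\theta<r$, then $\lambda=r(r-\theta)/(1-2r\theta+r^2)$ lies in $[0,1]$, and
\begin{align*}
\|w'\|^2&\le\|(1-\lambda)w+\lambda x\|^2
\le(1-\lambda)^2r^2+2\lambda(1-\lambda)r\theta+\lambda^2\\
&=\frac{r^2(1-\theta^2)}{1-2r\theta+r^2}=\frac{1}{F_\theta(1/r)^2}.\qedhere
\end{align*}
\end{proof}

The next theorem says that iterating the lemma loses nothing, and that no other
learner can do better. Call a sequence \emph{$\eps$-separated} if it lies in the
unit ball and has margin at least $\eps$.

\begin{theorem}
\label{thm:exact}
Let $0<\eps\le1$, let $\theta_1=0$, and let $\theta_2,\ldots,\theta_T\in[0,1]$.
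Set $b_1=1$ and $b_t=F_{\theta_t}(b_{t-1})$.
\begin{enumerate}[label=(\alph*)]
\item If Algorithm~\ref{alg:seg} has $m_t\le\theta_t$ for all $t\le T$ on some
$\eps$-separated sequence, then $b_T\le1/\eps$.
\item If $b_T\le1/\eps$ and $d\ge T$, then every deterministic learner has
$m_t\le\theta_t$ for all $t\le T$ on some $\eps$-separated sequence.
\item If $b_T\le1/\eps$, $\tau>0$ and $d$ is large enough, then there is a
distribution on $\eps$-separated sequences under which every randomized learner,
with probability at least $1-\tau$, has $m_t\le\theta_t+\tau$ for all $t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Lemma~\ref{lem:step} and induction give $1/\|w^{(t)}\|\ge b_t$. Now
apply~\eqref{eq:hull}.

For (b) and (c), let $e_1,\ldots,e_T$ be orthonormal. Put $x_1=v_1=e_1$, and for
$t\ge2$ put
\[
x_t=\theta_t\frac{v_{t-1}}{b_{t-1}}+\sqrt{1-\theta_t^2}\;e_t,
\qquad v_t=v_{t-1}+c_te_t,
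\]
where $c_t=(1-\theta_tb_{t-1})/\sqrt{1-\theta_t^2}$ if $\theta_tb_{t-1}<1$, and
$c_t=0$ otherwise. By induction, $\|v_t\|=b_t$ and $\|x_t\|=1$. Also
$v_T\cdot x_1=1$, and for $t\ge2$,
\[
v_T\cdot x_t=\theta_tb_{t-1}+c_t\sqrt{1-\theta_t^2}\ge1 .
\]
The margin of the sequence is therefore at least $1/b_T\ge\eps$. On the other
hand, every learner has $m_t\le\theta_t+\max\{0,u_t\cdot e_t\}$.

For (b), let $e_t$ be the $t$-th standard unit vector, with its sign chosen so
that $u_t\cdot e_t\le0$. For (c), take $T$ disjoint blocks of $D\ge T/\tau^3$
coordinates, and choose $e_t$ independently and uniformly among the standard unit
vectors of block $t$. Since $u_t$ is independent of $e_t$, we have
$\mathbb{E}(u_t\cdot e_t)^2\le1/D$. The probability that $u_t\cdot e_t>\tau$ for
some $t$ is thus at most $T/(D\tau^2)\le\tau$.
\end{proof}

A \emph{monotone loss} is a function $\mathcal L:[0,1]^T\to\RR$ that is
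non-increasing in each coordinate. The learner pays
$\mathcal L((m_1)_+,\ldots,(m_T)_+)$, where $z_+=\max\{z,0\}$. Examples are the
number of rounds with $m_t\le\theta$ for a fixed $\theta\ge0$, the ramp loss, and
their weighted sums over levels and rounds.

\begin{cor}
\label{cor:minimax}
Let $d\ge T$. For every $\eps$ and every monotone loss, Algorithm~\ref{alg:seg}
has the smallest worst-case loss on $\eps$-separated sequences among all
deterministic learners, including those that know $\eps$, $T$ and the loss.
\end{cor}

\begin{proof}
Run Algorithm~\ref{alg:seg} on any $\eps$-separated sequence, and let
$\theta_t=(m_t)_+$. Part (a) gives $b_T\le1/\eps$. By part (b), any deterministic
learner pays at least $\mathcal L(\theta_1,\ldots,\theta_T)$ on some
$\eps$-separated sequence.
\end{proof}

We now count the rounds with a small margin. Such a round may increase
$1/\|w\|^2$ by as little as about $\delta^2$, which suggests a bound of order
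$1/\delta^2$. But the increase is this small only when $\|w\|$ is already close
to $\eps^*$. The potential in the following proof takes that into account.

\begin{theorem}
\label{thm:count}
On every sequence with margin at least $\eps$, and for every $\delta\in(0,1]$,
Algorithm~\ref{alg:seg} has $m_t\le(1-\delta)\eps$ in at most
$(2/\delta-1)(R/\eps)^2$ rounds.
\end{theorem}

\begin{proof}
The algorithm commutes with scaling, so assume $R=1$. Let $\theta=(1-\delta)\eps$.
The quantity $b=1/\|w\|$ never decreases, and $\theta b\le1-\delta$
by~\eqref{eq:hull}. Consider
\[
\Psi(b)=b^2\,\frac{1+\theta b}{1-\theta b},
\qquad\text{for which}\qquad
\frac{d\Psi}{d(b^2)}=\frac{1+\theta b-\theta^2b^2}{(1-\theta b)^2}
\ge\frac1{(1-\theta b)^2}.
\]
By Lemma~\ref{lem:step}, a round $t\ge2$ with $m_t\le\theta$ increases $b^2$ by
at least $(1-\theta b)^2$. Since $1/(1-\theta b)^2$ is non-decreasing in $b$,
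such a round increases $\Psi$ by at least $1$. After the first round
$\Psi\ge1$, and no round decreases $\Psi$. The number of rounds in question is
therefore at most $\Psi(1/\eps)=(2-\delta)/(\delta\eps^2)$.
\end{proof}

\begin{rem}
Let $\theta=(1-\delta)\eps$. By Lemma~\ref{lem:step} and
Theorem~\ref{thm:exact}(b), the exact minimax number of rounds with
$m_t\le\theta$ on $\eps$-separated sequences, in high dimension, is the number
$M$ of terms of $1,F_\theta(1),F_\theta(F_\theta(1)),\ldots$ that are at most
$1/\eps$. For $\delta=1$ this is $\lfloor1/\eps^2\rfloor$. For fixed $\eps<1$ and
$\delta\to0$ it is $(2+o(1))(1-\eps^2)/(\delta\eps^2)$; see
Appendix~\ref{app:calc}. So the constant $2$ in Theorem~\ref{thm:count} cannot be
lowered.
\end{rem}

\section{Few Updates in Few Stages}
\label{sec:stages}

Algorithm~\ref{alg:seg} may move $w$ even in rounds with a good margin, and it
does not know when to stop. On a fixed sample we want a single final hyperplane,
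and we count every update. The following model describes the access to the sample
that a perceptron has.

\begin{defn}
A \emph{test} is a pair $(w,\beta)\in\RR^d\times\RR$, and $x$ \emph{violates} it
if $w\cdot x\le\beta$. If some $x\in S$ violates the test, the learner receives
one such $x$, over which it has no control. This counts as an \emph{update}.
Otherwise the learner is told that the test is \emph{clean}, and a stage ends. A
\emph{$k$-stage learner} sees $S$ only through adaptively chosen tests, and it
stops and outputs a vector no later than its $k$-th clean test.
\end{defn}

The $\infty$-perceptron, ALMA and ROMMA, run until no example triggers an update,
use one stage. A violator can often be found after looking at a few examples,
whereas a clean test requires a scan of the whole sample.

Given $\delta\in(0,1)$ and $k\ge1$, set
\[
Q=\delta^{-2^k/(2^k-1)}
\qquad\text{and}\qquad
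\eta_j=2^{k-j}\,Q^{-(1-2^{-j})}\quad\text{for }0\le j\le k .
\]
The numbers $\eta_j$ decrease from $\eta_0=2^k$ to $\eta_k=\delta$.

\begin{algorithm}[H]
\textbf{initialize:} $w=$ any example (the answer to the test $(0,0)$)

\For{$j=1,\ldots,k$ such that $\eta_j\le1$}{
\While{$\exists x\in S$ with $w\cdot x\le(1-\eta_j)\|w\|^2$}{
$w=\near(w,x)$
}
}
return $w$
\caption{The $k$-stage perceptron}
\label{alg:stage}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
The $k$-stage perceptron makes at most
$8\,\delta^{-2^k/(2^k-1)}(R/\eps^*)^2$ updates, and its output has margin greater
than $(1-\delta)\eps^*$. For $k=\lceil\log_2(1+\log_2(1/\delta))\rceil$, it makes
at most $16(R/\eps^*)^2/\delta$ updates.
\end{theorem}

\begin{proof}
Assume $R=1$ by scaling, and write $b=1/\|w\|$ and $B=1/\eps^*$, so that
$b\le B$. By Lemma~\ref{lem:step} with $\theta=(1-\eta_j)\|w\|$, an update in
stage $j$ increases $b^2$ by at least $\eta_j^2$. We charge the initial example
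to the first stage that is executed, and regard it as raising $b^2$ from $0$ to
at least $1\ge\eta_j^2$.

When stage $j$ ends,
\begin{equation}
\label{eq:clean}
\eps^*\ge\marg(w,S)>(1-\eta_j)\|w\|\ge(1-\eta_j)\eps^* .
\end{equation}
For $j=k$ this is the claimed margin.

Every executed stage $j$ starts with $B^2-b^2\le2\eta_{j-1}B^2$. For the first of
them this holds because $\eta_{j-1}>1$. For the others,~\eqref{eq:clean} gives
$b>(1-\eta_{j-1})B$. The number of updates in stage $j$ is hence at most
\[
\frac{2\eta_{j-1}}{\eta_j^2}\,B^2=4\cdot2^{-(k-j)}\,QB^2,
\]
and these numbers sum to less than $8QB^2$. Finally, if
$2^k-1\ge\log_2(1/\delta)$ then $Q\le2/\delta$.
\end{proof}

\begin{rem}
The theorem is also a compression bound. The output is a convex combination of
the examples that caused updates, and Algorithm~\ref{alg:seg} recovers it from
their ordered list alone.
\end{rem}

\begin{rem}
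Theorems~\ref{thm:count} and~\ref{thm:upper} extend to the $p$-norm setting of
ALMA, where $2\le p<\infty$, $\|x\|_p\le R$, and classifiers are normalized in
the dual norm. Let $\near$ minimize the $p$-norm, let $r=\|w\|_p$, and classify
with the gradient $u$ of the norm at $w$. The test becomes
$u\cdot x\le(1-\eta_j)r$. Suppose that $u\cdot x\le\theta$ with $0\le\theta<r$,
and put $K=4(p-1)R^2$. The standard inequality
$\|w+h\|_p^2\le r^2+2r\,u\cdot h+(p-1)\|h\|_p^2$, applied to
$h=\frac{r(r-\theta)}{K}(x-w)$, gives
\[
\|\near(w,x)\|_p^2\le r^2\big(1-(r-\theta)^2/K\big).
\]
So $K/r^2$ increases by at least $(1-\theta/r)^2$. Together with~\eqref{eq:hull},
this is all that the two proofs use. Both bounds therefore hold with $K$ in place
of $R^2$.
\end{rem}

\section{A Matching Lower Bound}
\label{sec:lower}

The trade-off in Theorem~\ref{thm:upper} is optimal for every $k$. This remains
true if the learner is randomized, the sample is fixed before it tosses its
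coins, and it knows $\eps^*$ up to a constant factor.

\begin{theorem}
\label{thm:lower}
Let $k\ge1$, $0<\delta\le2^{-8}$ and $0<\eps\le1/16$, and let $d$ be large
enough. Consider a randomized $k$-stage learner in $\RR^d$ that makes at most
\[
U=\big\lfloor 2^{-32}\,\delta^{-2^k/(2^k-1)}/\eps^2\big\rfloor
\]
updates. There are a finite subset $S$ of the unit ball with
$2\eps\le\marg(S)\le7\eps$, and a deterministic rule for choosing violators, such
that with probability at least $3/4$ the output has margin less than
$(1-\delta)\marg(S)$.
\end{theorem}

The idea is to hide a leaf in a tree of intervals, where every node holds a pool
of examples. To succeed, the learner must see the entire pool of the hidden leaf.
It cannot look below a node before it has seen the entire pool of that node, and
so it is unlikely to descend more than one level per stage. As in the classical
oracle lower bounds~\cite{NY}, every pool example has a private coordinate that
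the learner cannot guess.

\begin{proof}
\emph{Part I: The parameters.}
Let $\ell=\lfloor\log_2(1/\delta)\rfloor-7\ge1$ and $\Lambda=\ell\,2^k/(2^k-1)$.
Then $2^7\delta\le2^{-\ell}<2^8\delta$, and hence
\begin{equation}
\label{eq:U}
U\le2^{\Lambda-16}/\eps^2 .
\end{equation}
We choose a depth $h$ and integers $0=\ell_0<\ell_1<\cdots<\ell_h=\ell$. If
$\Lambda<4\cdot2^k$, which we call the \emph{shallow case}, take $h=1$.
Otherwise, in the \emph{deep case}, take $h=k$ and
\[
\ell_j=\lceil(1-2^{-j})\Lambda\rceil+2(k-j)\qquad\text{for }1\le j\le k .
\]
This sequence increases, since $\ell_j-\ell_{j-1}>2^{-j}\Lambda-3\ge1$ for
$j\ge2$. It also satisfies
\begin{equation}
\label{eq:ell}
2\ell_j-\ell_{j-1}\ge\Lambda+2(k-j)-3\qquad\text{for }1\le j\le k .
\end{equation}
In both cases, set
\[
N_j=\big\lfloor2^{\ell_j-(h-j)-8}/\eps^2\big\rfloor,\qquad
\Delta=\eps2^{-\ell},\qquad\tau=\Delta/16 .
\]
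The number inside the floor is at least $1$, so $N_j$ is at least half of it.

\emph{Part II: The sample.}
For $1\le j\le h$, divide $[3\eps,4\eps)$ into $2^{\ell_j}$ equal half-open
intervals. These are the \emph{nodes} of depth $j$. Any two nodes are nested or
disjoint. The nodes of depth $h$ are the \emph{leaves}, and they have length
$\Delta$. The \emph{level} of a node $I$ is $a(I)=\min I-|I|\in[2\eps,4\eps)$.

A node $I$ of depth $j$ has a \emph{pool} of $N_j$ points
\[
x_i=a_ie_0+\tfrac12e_i,\qquad a_i=a(I).
\]
Let $n$ be the total number of pool points. Here $e_0$ is the first standard unit
vector, and $e_1,\ldots,e_n$ is a uniformly random list of distinct standard unit
vectors other than $e_0$.

By compactness, there is a finite set $\mathcal N$ of unit vectors such that
every unit vector $w$ has $w\cdot\nu\le-1/2$ for some $\nu\in\mathcal N$. Fix
such a set. The \emph{guards} are the points $6\eps e_0+\eps\nu$ for
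$\nu\in\mathcal N$.

Choose a uniformly random leaf $H$, independently of the $e_i$, and let
$L=\min H$. A node $I$ is \emph{present} if $\sup I>L$, that is, if it contains
$H$ or lies to the right of $H$. The sample $S$ consists of the guards and the
pools of the present nodes. It lies in the unit ball.

\emph{Part III: The answers.}
A pool point is \emph{seen} once it has been given to the learner, and a node is
\emph{exhausted} once all of its pool is seen. A test is answered as follows.
\begin{enumerate}
\item If a guard or a seen point violates it, return the first such point in a
fixed order.
\item Otherwise, call a node \emph{active} if its pool contains a violator,
whether or not the node is present. If no node is active, answer ``clean.''
\item Otherwise, let $y$ be the largest left endpoint of an active node, and
\emph{select} the largest active node $I$ that contains $y$. If $I$ is present,
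return the first violator in its pool. If it is not, answer ``clean.''
\end{enumerate}
The last answer is truthful. Suppose that $I$ is not present and $J$ is an active
present node. Then $\min J\le y<\sup I\le L<\sup J$. So $J$ contains $y$ and is
not contained in $I$. Hence $J\supsetneq I$, contrary to the choice of $I$.

Let $G$ be the event that, for every choice of $H$, every vector $w$ that the
learner tests or outputs satisfies
\begin{equation}
\label{eq:blind}
|w\cdot e_i|\le\tau\|w\|\quad\text{for all $x_i$ that are unseen at that time.}
\end{equation}
We claim that $\Pr[G]\ge7/8$ when $d$ is large. Fix the learner's coins. Record
each answer as ``rule 1,'' ``clean,'' or the index of the new pool point. A run
has at most $U+k$ tests, so there are at most $(n+3)^{U+k}$ records of partial
runs. For a fixed record, the learner's next vector $w$ is a function of the
vectors $e_i$ named in the record (take $w=0$ if the record is inconsistent).
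Given those vectors, any other $e_i$ is uniform among at least $d-n$ orthonormal
vectors. By Markov's inequality, it breaks~\eqref{eq:blind} with probability at
most $1/(\tau^2(d-n))$. Since $n$, $U$ and $\tau$ do not depend on $d$, a union
bound over records and indices proves the claim.

From now on, fix coins and vectors $e_i$ for which $G$ holds. The leaf $H$ is
still uniform.

\emph{Part IV: If $I$ is selected, then every node $K\supsetneq I$ is exhausted.}
Let $(w,\beta)$ be the test, and let $x_i$ be a violator in the pool of $I$. Rule
1 did not apply, so $x_i$ is unseen and no guard is a violator. In particular
$w\ne0$, and we may assume $\|w\|=1$. With $w_0=w\cdot e_0$, we get
\[
a(I)w_0-\tau/2\le\beta<6\eps w_0-\eps/2 .
\]
Since $0<6\eps-a(I)\le4\eps$ and $\tau\le\eps/2$, this implies $w_0>1/16$. Also
$a(I)-a(K)\ge|K|-|I|\ge\Delta$. An unseen point $x_{i'}$ in the pool of $K$ would
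therefore satisfy
\[
w\cdot x_{i'}\le w\cdot x_i-\Delta/16+\tau\le\beta .
\]
Then $K$ would be active, contrary to the choice of $I$.

\emph{Part V: The leaf $H$ is exhausted with probability at most $1/8$.}
In the shallow case $\Lambda-\ell=2^{-k}\Lambda<4$. By~\eqref{eq:U},
$N_1\ge2^{\ell-9}/\eps^2>U$, so no node is ever exhausted.

In the deep case, let $H_j$ be the node of depth $j$ that contains $H$, and let
$H_0=[3\eps,4\eps)$. Let $E_j$ be the event that $H_j$ is exhausted by the end of
stage $j$, and let $E_0$ be empty. If the learner stops early, all remaining
stages end at that time.

We first check that $H_{j-1}$ determines whether $E_{j-1}$ occurs, and that if it
does not occur, then $H_{j-1}$ determines the first $j-1$ stages. For $j=1$ there
is nothing to prove. For $j\ge2$, as long as $H_{j-1}$ is not exhausted, Part IV
shows that no selected node is strictly inside $H_{j-1}$. The presence of any
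other node is determined by $H_{j-1}$. Thus all leaves in $H_{j-1}$ produce the
same run until $H_{j-1}$ is exhausted, as required.

Condition on a value of $H_{j-1}$ for which $E_{j-1}$ does not occur. Imagine
continuing the run from the end of stage $j-1$ as if all nodes were present,
until the learner stops, or gets a clean answer, or has made $U$ updates in
total. This imagined run depends only on $H_{j-1}$, and the real stage $j$ agrees
with it until the real stage ends. So the points seen by the end of stage $j$
belong to a set of at most $U$ points that is determined by $H_{j-1}$. This set
contains at most $U/N_j$ complete pools of depth $j$, while $H_j$ is uniform
among $2^{\ell_j-\ell_{j-1}}$ nodes. By~\eqref{eq:U} and~\eqref{eq:ell},
\[
\Pr[E_j\setminus E_{j-1}]\le\frac{U}{N_j2^{\ell_j-\ell_{j-1}}}
\le\frac{2^{\Lambda-16}}{2^{2\ell_j-\ell_{j-1}-(k-j)-9}}\le2^{-4-(k-j)} .
\]
Summing over $j$ gives $\Pr[E_k]\le1/8$.

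\emph{Part VI: If $H$ is not exhausted, the learner fails.}
In this part, sums over $i$ run over the pool points in $S$. At each depth $j$,
at most two present nodes have level below $L$: the node that contains $H$ and
its right neighbor. Their levels are below $L$ by at most $2\eps2^{-\ell_j}$ and
$\eps2^{-\ell_j}$, respectively. Since $L<4\eps$,
\begin{equation}
\label{eq:deficit}
\sum_i(L-a_i)_+\le\sum_{j=1}^h3\eps2^{-\ell_j}N_j\le\frac{6}{2^8\eps}
\le\frac1{8L}.
\end{equation}
Define $f(s)=s^2+4\sum_i(1-sa_i)_+^2$. From~\eqref{eq:deficit} we get
$f(1/L)\le2/L^2$, and for $s\ge1/L$,
\begin{equation}
\label{eq:slope}
f'(s)=2s-8\sum_ia_i(1-sa_i)_+\ge\frac2L-8\sum_i(L-a_i)_+\ge\frac1L .
\end{equation}

The vector $v=e_0/L+2\sum_i(1-a_i/L)_+e_i$ has $\|v\|^2=f(1/L)$. Its inner
product with a pool point in $S$ is at least $1$, and with a guard it is at least
$(6-\sqrt2)\eps/L\ge1$. Hence
\begin{equation}
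\label{eq:opt}
\marg(S)\ge f(1/L)^{-1/2}\ge L/\sqrt2\ge2\eps .
\end{equation}
The guards have norm at most $7\eps$, so $\marg(S)\le7\eps$.

Suppose that the output $w$, normalized to length $1$, has margin
$\mu\ge(1-\delta)\marg(S)$. Then $\mu\ge\eps$. Let $s=w\cdot e_0/\mu$. Every pool
point in $S$ forces $w\cdot e_i/\mu\ge2(1-sa_i)$, so $1/\mu^2\ge f(s)$. The pool
of $H$ has level $L-\Delta$ and contains an unseen point. By~\eqref{eq:blind},
\[
1\le s(L-\Delta)+\frac{\tau}{2\mu}\le s(L-\Delta)+\frac{\Delta}{8L},
\]
and so $s\ge1/L+\Delta/(2L^2)$. Now~\eqref{eq:slope} and~\eqref{eq:opt} give
\[
\frac1{\mu^2}\ge f(1/L)+\frac{\Delta}{2L^3}
\ge f(1/L)\Big(1+\frac{\Delta}{4L}\Big)\ge\frac{1+8\delta}{\marg(S)^2},
\]
where the last step uses $\Delta/(4L)\ge2^{-\ell}/16\ge8\delta$. This contradicts
the assumption on $\mu$, because $(1-\delta)^2(1+8\delta)>1$.

Altogether, the learner fails with probability at least $3/4$ over its coins, the
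vectors $e_i$ and the leaf $H$. By averaging, the same holds for some fixed
vectors and leaf, and these determine $S$ and the answering rule.
\end{proof}

\begin{rem}
A bound of $O((R/\eps^*)^2/\delta)$ updates thus requires
$\delta^{-1/(2^k-1)}=O(1)$, that is, $k\ge\log_2\log_2(1/\delta)-O(1)$. We made
no attempt to optimize the constant in the theorem or the size of the hard
sample.
\end{rem}

\section{Additive Updates}
\label{sec:add}

An \emph{additive perceptron} is a one-stage learner whose vector $w$ is always
the sum of the examples received so far. Its threshold $\beta$ is an arbitrary
function of the list of these examples, and it outputs $w$ when a test is clean.
The $\infty$-perceptron and the perceptron with dynamic margin are of this form.
The next theorem shows that the exponent $1/\delta$ in their bounds is optimal in
this class, up to a constant factor.

\begin{theorem}
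\label{thm:add}
Let $0<\delta\le1/100$. Suppose that whenever an additive perceptron stops on a
separable sample $S$ in the unit disc of $\RR^2$, its output has margin at least
$(1-\delta)\marg(S)$. Then for every $\eps\in(0,1)$ there is such a sample with
margin at least $\eps$ on which some run makes at least
$\frac12(1/\eps)^{1/(15\delta)}$ updates.
\end{theorem}

\begin{proof}
Let $\varphi=\arccos(1-\delta)$ and
\[
q=\cos3\varphi=1-9\delta+12\delta^2-4\delta^3\ge e^{-10\delta}.
\]
Let $u_0,u_1$ be unit vectors at angle $3\varphi$, and let $u_j=u_{j\bmod2}$. Put
$x_j=q^ju_j$ and $S_j=\{x_0,\ldots,x_j\}$. For $i<j$ and $u\in\{u_0,u_1\}$,
\[
u\cdot x_i\ge q^{i+1}\ge q^j\ge u\cdot x_j .
\]
It follows that $\marg(S_j)=q^j$, and that $x_j$ minimizes $w\cdot x$ over $S_j$
for every $w$ in the cone spanned by $u_0$ and $u_1$.

Let $J=\lfloor\ln(1/\eps)/(10\delta)\rfloor$, so that $\marg(S_J)\ge\eps$. On
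$S_J$, hand the learner $x_0$ for as long as it is a violator, then $x_1$ for as
long as it is a violator, and so on. If one of these blocks never ends, we are
done. Otherwise, at the end of block $j$ no point of $S_j$ is a violator, so the
run up to that time is also a complete run on $S_j$. By assumption
$\marg(w,S_j)\ge(1-\delta)q^j$. Thus $w\ne0$, and the angle between $w$ and $u_j$
is at most $\varphi$.

Write $w$ in the basis $u_0,u_1$, and let $A_j$ be the coefficient of $u_j$ at
the end of block $j$. Then $A_0\ge1$. For $j\ge1$, at the end of block $j$ we
have $w=A_ju_j+A_{j-1}u_{j-1}$. Its angle with $u_{j-1}$ is between $2\varphi$
and $3\varphi<\pi/2$. By the law of sines,
\[
\frac{A_j}{A_{j-1}}\ge\frac{\sin2\varphi}{\sin\varphi}=2(1-\delta)\ge e^{2/3}.
\]
An update adds at most $1$ to a coefficient, so the number of updates is at least
$A_J\ge e^{2J/3}\ge\frac12(1/\eps)^{1/(15\delta)}$.
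\end{proof}

\appendix

\section{The asymptotics of the minimax value}
\label{app:calc}

We estimate the number $M$ from the remark after Theorem~\ref{thm:count}. Fix
$\eps\in(0,1)$, let $\delta\le1/2$, and put $\theta=(1-\delta)\eps$ and
$a=\theta^2/(1-\theta^2)$. The number $a$ stays between two positive constants
that depend only on $\eps$.

Let $b_1=1$, $b_{j+1}=F_\theta(b_j)$ and $g_j=1-\theta b_j$. Since $F_\theta$ is
strictly increasing and fixes $1/\theta$, all $g_j$ are positive. The number $M$
counts the indices with $g_j\ge\delta$. The recursion for $b_j$ reads
\[
(g_j-g_{j+1})(2-g_j-g_{j+1})=a\,g_j^2 .
\]
In particular, $g_j-g_{j+1}\ge ag_j^2/2$. So for a small fixed $\rho>0$, the
number of indices with $g_j>\rho$ is bounded independently of $\delta$. When
$g_j\le\rho$, we have $g_{j+1}=(1-O(\rho))g_j$, and therefore
\[
\frac1{g_{j+1}}-\frac1{g_j}
=\frac{a}{2-g_j-g_{j+1}}\cdot\frac{g_j}{g_{j+1}}=\frac a2\,(1+O(\rho)).
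\]
Hence $M=(1+O(\rho))\frac{2}{a\delta}+O_\rho(1)$. Letting $\delta\to0$ and then
$\rho\to0$ gives $\delta M\to2(1-\eps^2)/\eps^2$.

\end{document}
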